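# Gaussian Conditioning Gives a Short Proof that Cosine-K-means Recovers ICA Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering whitened data is a simple and effective way to learn features. Vinnikov & Shalev-Shwartz (2014) explained this by proving that, for two Laplace sources, a variant of K-means recovers the filters of Independent Component Analysis (ICA). Their proof studies the shape of the clusters, lists the fixed points of the algorithm and compares their objective values. We give a proof that needs none of these steps. Once each source is written as a Gaussian with a random variance, the optimal centroids can be read off from the equality case of a single Cauchy–Schwarz inequality. In an appendix, which the short proof does not use, we extend the theorem to every dimension and thereby prove Conjecture 1 of their paper.

## 1. Introduction

K-means is among the simplest methods for learning features from unlabeled data. Coates et al. (2011) found that, after whitening, it competes with much more elaborate methods. They also saw that its centroids look like the edge filters which ICA extracts from natural images (Bell & Sejnowski, 1997).

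Vinnikov & Shalev-Shwartz (2014) gave a theoretical account of this observation. They called a clustering algorithm "RISS" (rotation invariant and sparse sensitive) if it commutes with rotations and finds the coordinate axes on Laplace data. They showed that every such algorithm solves ICA, and that a constrained form of K-means, called cosine-K-means, is "RISS" in the plane.

Nearly all of their work goes into showing that cosine-K-means finds the axes. They first pass to the uniform distribution on the $\ell_1$ sphere (Gupta & Song, 1997) and derive a fixed-point condition for optimal centroids. They then deduce that these centroids are orthogonal, list the orthogonal fixed points, and evaluate the objective at each. Finally, they adapt the consistency theorem of Pollard (1981). We know of no other proof.

In this work we replace the whole search for the optimum by one upper bound, valid for all centroids and tight only at the axes. The proof uses no clusters, no fixed points and no comparison of candidates. The passage to finite samples needs only the strong law of large numbers.

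The tools are classical. That a Laplace variable is a Gaussian with a random variance is well known (Andrews & Mallows, 1974). Conditioning on the variances is how Eskenazis et al. (2018) compare moments of weighted sums; see also Averkamp & Houdré (2003). For orthogonal centroids, our conditional bound is the planar case of an inequality of Ambrus (2012) for Gaussian maxima. Our argument treats orthogonal and non-orthogonal centroids at once.

## 2. Background and Basic Definitions

We work in the setting of Vinnikov & Shalev-Shwartz (2014). In particular, whitening is exact and the clustering objective is optimized globally.

### 2.1. Cosine-K-means

Cosine-K-means is K-means in $\mathbb{R}^d$ with $2d$ centroids, which are required to form $d$ pairs of opposite unit vectors. Let $\mathcal{C}$ be the set of tuples $c=(c^{(1)},\dots,c^{(d)})$ of unit vectors, and write $\pm c$ for the corresponding $2d$ centroids. The squared distance from $x$ to the nearest centroid is $\|x\|^2+1-2\max_j|\langle x,c^{(j)}\rangle|$. Hence, on a sample $S=\{x^{(i)}\}_{i=1}^m$, the algorithm returns $\pm c$ for some $c\in\mathcal{C}$ that maximizes

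$$\hat J_S(c)=\frac1m\sum_{i=1}^m\max_{j}|\langle x^{(i)},c^{(j)}\rangle| .$$

### 2.2. Independent Component Analysis (ICA)

Let $s\in\mathbb{R}^d$ have independent Laplace coordinates of mean zero and variance one, so that each has density proportional to $e^{-\sqrt2|t|}$. We observe independent copies of $x=As$, where the *mixing matrix* $A$ is invertible and unknown. The rows $w_1^\top,\dots,w_d^\top$ of $A^{-1}$ are the *filters*. A *whitening matrix* is any $T\in\mathbb{R}^{d,d}$ for which $Tx$ has identity covariance.

The population objective of cosine-K-means on the sources is

$$J(c)=\mathbb{E}\max_{j}|\langle s,c^{(j)}\rangle| .$$

### 2.3. Additional Notation

We write $\|\cdot\|$ for the Euclidean norm, $[d]=\{1,\dots,d\}$, $\kappa=\sqrt{2/\pi}$ and $\mathcal{E}=\{\pm e_1,\dots,\pm e_d\}$. For a matrix $U$ and a collection of vectors $C$, we let $U*C$ be the result of applying $U$ to each member of $C$. For collections of $2d$ vectors, $C_m\to C$ means that the members of each $C_m$ can be ordered so as to converge to those of $C$.

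## 3. Laplace and Gaussian relationship

Let $g$ be a standard Gaussian vector in $\mathbb{R}^d$ and let $V_1,\dots,V_d$ be exponential variables of mean one, all independent. Then

$$\mathbb{E}\,e^{it\sqrt{V_k}\,g_k}=\mathbb{E}\,e^{-t^2V_k/2}=\frac1{1+t^2/2},$$

which is the characteristic function of $s_k$. We may therefore take

$$s=Dg,\qquad D=\operatorname{diag}(\sqrt{V_1},\dots,\sqrt{V_d}).$$

Given $D$, the projection $\langle s,p\rangle$ on a fixed vector $p$ is a centered Gaussian with standard deviation $\|Dp\|$. Consequently,

$$\mathbb{E}|\langle s,p\rangle|=\kappa\,\mathbb{E}\|Dp\| . \tag{1}$$

## 4. Main results

Theorems 1–3 below are those of Vinnikov & Shalev-Shwartz (2014), with the same numbers. The first two are immediate, and we include their arguments for completeness. Our simplification concerns Theorem 3.

### 4.1. "RISS" clustering algorithms

An objective can have several optimizers, so we allow an algorithm several admissible outputs on one input. When there is only one, the following is the original definition.

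**Definition 1.** *An algorithm that maps samples in $\mathbb{R}^d$ to $2d$ unit vectors is "RISS" if the following hold.*

1. *For every orthogonal matrix $U$, if $C$ is an output on $S$ then $U*C$ is an output on $U*S$.*
2. *Let $S_m$ consist of the first $m$ terms of a sequence of independent copies of $s$. Almost surely, every choice of outputs $C_m$ on $S_m$ satisfies $C_m\to\mathcal{E}$.*

The procedure `Cluster-ICA` multiplies the observations by $T$, clusters them to obtain centroids $C_m$, and returns $T^\top*C_m$.

**Theorem 1.** *If the clustering algorithm is "RISS", then almost surely $T^\top*C_m\to\{\pm w_1,\dots,\pm w_d\}$, and $T^{-1}*C_m$ converges to the columns of $A$ and their negatives.*

*Proof.* Put $U=TA$. The covariance of $Tx=Us$ is $UU^\top=I$, so $U$ is orthogonal. The whitened sample is $U*S_m$. By property 1, $U^\top*C_m$ is an output on $S_m$, so property 2 gives $C_m\to U*\mathcal{E}$ almost surely. Finally, $T^\top U=(A^{-1})^\top$ and $T^{-1}U=A$. □

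### 4.2. Cosine-K-means is "RISS"

**Theorem 2.** *Cosine-K-means has property 1.*

*Proof.* Applying the same orthogonal matrix to $S$ and to $c$ preserves both the constraints and $\hat J_S(c)$. □

**Theorem 3.** *For $d=2$, cosine-K-means has property 2.*

Together, these theorems show that `Cluster-ICA` with cosine-K-means recovers the filters and the mixing matrix in the plane. The restriction on the dimension can be removed by a further argument, which we give in Appendix A.

**Theorem 4.** *For every $d\ge3$, cosine-K-means has property 2.*

## 5. Proof of Theorem 3

We first find the maximizers of the population objective.

**Lemma 1.** *Unit vectors $a,b\in\mathbb{R}^2$ maximize $J(a,b)$ if and only if $\{\pm a,\pm b\}=\mathcal{E}$.*

*Proof.* The vectors $a+b$ and $a-b$ are orthogonal. So there are an orthonormal basis $p,q$ and numbers $\alpha,\beta\ge0$ with

$$a=\alpha p+\beta q,\qquad b=\alpha p-\beta q,\qquad \alpha^2+\beta^2=1 .$$

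Using $\max\{|y+z|,|y-z|\}=|y|+|z|$, then Equation (1), and then Cauchy–Schwarz in $\mathbb{R}^2$, we get

$$
\begin{aligned}
J(a,b)&=\alpha\,\mathbb{E}|\langle s,p\rangle|+\beta\,\mathbb{E}|\langle s,q\rangle|\\
&=\kappa\,\mathbb{E}\big[\alpha\|Dp\|+\beta\|Dq\|\big]\\
&\le\kappa\,\mathbb{E}\sqrt{\|Dp\|^2+\|Dq\|^2}
=\kappa\,\mathbb{E}\sqrt{V_1+V_2}.
\end{aligned}
$$

The bound does not depend on $a,b$. It is attained exactly when $\beta^2\|Dp\|^2=\alpha^2\|Dq\|^2$ almost surely. Both sides are linear in the independent, non-constant variables $V_1,V_2$, so this means

$$\beta^2p_i^2=\alpha^2q_i^2\qquad(i=1,2). \tag{2}$$

If $\{\pm a,\pm b\}=\mathcal{E}$, then every square in Equation (2) equals $1/2$, and the bound is attained. Conversely, summing Equation (2) over $i$ gives $\alpha=\beta$, and then $a_ib_i=\alpha^2p_i^2-\beta^2q_i^2=0$ for $i=1,2$. Thus $a$ and $b$ have disjoint supports, so they lie on different axes. □

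We pass to finite samples by the standard compactness argument for consistency.

**Lemma 2.** *In any dimension, if every maximizer $c$ of $J$ satisfies $\pm c=\mathcal{E}$, then cosine-K-means has property 2.*

*Proof.* Give the compact set $\mathcal{C}$ the metric $\max_j\|c^{(j)}-\tilde c^{(j)}\|$. Then $J$ is Lipschitz with constant $L=\mathbb{E}\|s\|$, and $\hat J_{S_m}$ is Lipschitz with constant $L_m=\frac1m\sum_{i\le m}\|s^{(i)}\|$. By the strong law, almost surely $L_m\to L$ and $\hat J_{S_m}\to J$ at every point of a fixed countable dense set. That set contains a finite $\varepsilon$-net for each $\varepsilon>0$, so the convergence is uniform on $\mathcal{C}$.

If $c_m$ maximizes $\hat J_{S_m}$, it follows that

$$J(c_m)\ge\max J-2\sup|\hat J_{S_m}-J|\longrightarrow\max J .$$

Hence every limit point of $(c_m)$ maximizes $J$. By compactness, the distance from $c_m$ to the set of maximizers tends to zero, and so $\pm c_m\to\mathcal{E}$. □

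Lemmas 1 and 2 together prove Theorem 3.

## 6. Discussion and Open Problems

The proof shows where sparsity enters. If the sources were standard Gaussians, every orthogonal pair of centroids would attain the bound in Lemma 1. When the variances fluctuate, only the axes keep Cauchy–Schwarz tight for all their values.

Vinnikov & Shalev-Shwartz (2014) asked which other source distributions behave like the Laplace distribution. Section 5 and Appendix A use only that the $V_k$ are i.i.d., positive and non-constant, with $\mathbb{E}\sqrt{V_k}<\infty$. Theorems 3 and 4 therefore hold for every non-Gaussian scale mixture of centered Gaussians with a finite first moment. Examples are the logistic distribution, Student's $t$ with more than one degree of freedom, and the densities proportional to $e^{-|t|^r}$ for $0<r<2$ (Andrews & Mallows, 1974; Eskenazis et al., 2018). The whitening step in Theorem 1 also requires a finite variance.

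We do not settle their conjecture that unconstrained K-means is "RISS", since our arguments depend on the centroids being opposite unit vectors. Cauchy sources and over-complete mixing matrices are not covered either.

## A. Theorem 4 proofs

Throughout this appendix $d\ge3$. We use the following published result.

**Šidák's inequality** (Šidák, 1967). *For every centered Gaussian vector $(X_1,\dots,X_d)$ and every $t\ge0$,*

$$\mathbb{P}\big(\max_j|X_j|\le t\big)\ge\prod_j\mathbb{P}(|X_j|\le t).$$

For $v\in(0,\infty)^d$ define

$$F(v)=\mathbb{E}\max_j\sqrt{v_j}\,|g_j|,\qquad G(v)=F(v)^2 .$$

These functions are symmetric. They are also smooth, because $F$ is the integral of $\|\cdot\|_\infty$ against a Gaussian density that depends smoothly on $v$. Integrating tail probabilities in Šidák's inequality gives $\mathbb{E}\max_j|X_j|\le F(v)$ whenever $X_j$ has variance $v_j$.

Ambrus (2012) uses this reduction in his study of the extreme values of $F$. The integration by parts in Equation (3) and the monotonicity of $\rho_k$ below also appear in his work. We need a statement about second derivatives.

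**Lemma 3.** *For $i\ne j$ we have $\partial_i\partial_jG<0$. Moreover, $G$ is convex in each variable separately.*

*Proof.* Since $\partial_iG$ is homogeneous of degree zero, $\sum_jv_j\partial_i\partial_jG=0$. So the first claim implies the second. By symmetry, it remains to prove that $\partial_1F\,\partial_2F<-F\,\partial_1\partial_2F$.

Let $f_k(t)=\kappa v_k^{-1/2}e^{-t^2/(2v_k)}$ and $\Phi_k(t)$ be the density and distribution function of $\sqrt{v_k}|g_k|$, and put $H=\prod_{k\ge3}\Phi_k$. Primes denote derivatives in $t$, and unmarked integrals are over $[0,\infty)$. We have

$$F=\int(1-\Phi_1\Phi_2H)\,dt=\int t\,(\Phi_1\Phi_2H)'\,dt,\qquad 2\frac{\partial\Phi_k}{\partial v_k}=f_k'=-\frac{tf_k}{v_k}.$$

Define increasing functions $\rho_1,\rho_2$, with $\rho_k(0)=1$, by

$$\rho_k(t)=\frac{\Phi_k(t)}{tf_k(t)}=\int_0^1e^{(1-y^2)t^2/(2v_k)}\,dy .$$

Let $\nu$ be the finite measure on $[0,\infty)$ with an atom of mass $\int f_1f_2H\,dt$ at $0$ and with the positive density $tf_1f_2H'$ on $(0,\infty)$.

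We differentiate under the integral sign and integrate by parts. Gaussian decay justifies both steps, and all boundary terms vanish. First,

$$2\,\partial_1F=\frac1{v_1}\int tf_1\Phi_2H\,dt=\int f_1(f_2H+\Phi_2H')\,dt=\int\rho_2\,d\nu, \tag{3}$$

and likewise $2\,\partial_2F=\int\rho_1\,d\nu$. Second, since $(f_1f_2)'=-\frac{v_1+v_2}{v_1v_2}\,tf_1f_2$,

$$-4(v_1+v_2)\,\partial_1\partial_2F=\frac{v_1+v_2}{v_1v_2}\int t^2f_1f_2H\,dt=\int f_1f_2(H+tH')\,dt=\int d\nu . \tag{4}$$

Third, expanding $\int t(\Phi_1\Phi_2H)'\,dt$ and using Equation (3),

$$F=\int\big(v_1\rho_2+v_2\rho_1+t^2\rho_1\rho_2\big)\,d\nu .$$

Now $\rho_k\le e^{t^2/(2v_k)}$, so $v_k/\rho_k\ge v_k-t^2/2$, strictly for $t>0$. Add these two inequalities, multiply by $\rho_1\rho_2$ and integrate to obtain

$$F>(v_1+v_2)\int\rho_1\rho_2\,d\nu . \tag{5}$$

Because both $\rho_k$ increase, $(\rho_1(t)-\rho_1(u))(\rho_2(t)-\rho_2(u))\ge0$. Integrating against $\nu\otimes\nu$ gives Chebyshev's inequality, which is the first inequality below. The second follows from Equations (4) and (5):

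$$4\,\partial_1F\,\partial_2F=\int\rho_1\,d\nu\int\rho_2\,d\nu\le\int d\nu\int\rho_1\rho_2\,d\nu<-4F\,\partial_1\partial_2F .$$

This is the required inequality. □

The next lemma says that it never pays to assign two centroids to the same source. Write $V=(V_1,\dots,V_d)$. For a map $\sigma:[d]\to[d]$, put $V_\sigma=(V_{\sigma(1)},\dots,V_{\sigma(d)})$ and

$$\Psi(\sigma)=\mathbb{E}\,\frac{G(V_\sigma)}{F(V)} .$$

This is finite, since $G(V_\sigma)\le G(1,\dots,1)\max_kV_k$ and $F(V)\ge\kappa\max_k\sqrt{V_k}$.

**Lemma 4.** *We have $\Psi(\sigma)\le\mathbb{E}F(V)$, with equality if and only if $\sigma$ is a bijection.*

*Proof.* Bijections give equality because $G$ is symmetric. There are finitely many maps, so it suffices to show that no other map maximizes $\Psi$.

Suppose that $\sigma$ takes the value $k$ at least twice and omits the value $l$. Choose $j$ with $\sigma(j)=k$, and let $\tau$ agree with $\sigma$ except that $\tau(j)=l$. Let $\gamma(y,z)$ be the value of $G$ at the vector obtained from $V_\sigma$ by putting $y$ in position $j$ and $z$ in the other positions of $\sigma^{-1}(k)$. Lemma 3 gives $\partial_y\partial_z\gamma<0$. Integrating over a square, we obtain

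$$\gamma(V_k,V_k)+\gamma(V_l,V_l)\le\gamma(V_l,V_k)+\gamma(V_k,V_l).$$

The inequality is strict when $V_k\ne V_l$, which happens with positive probability.

Here $\gamma(V_k,V_k)=G(V_\sigma)$ and $\gamma(V_l,V_k)=G(V_\tau)$. Exchanging $V_k$ and $V_l$ preserves the function $\gamma$, the value $F(V)$ and the law of $V$. Dividing by $F(V)$ and taking expectations therefore gives $2\Psi(\sigma)<2\Psi(\tau)$. □

*Proof of Theorem 4.* If $\pm c=\mathcal{E}$ then $J(c)=\mathbb{E}F(V)$. Now let $c\in\mathcal{C}$ be arbitrary. Given $V$, the projections $\langle s,c^{(j)}\rangle$ form a centered Gaussian vector with variances

$$Z_j=\sum_k\big(c^{(j)}_k\big)^2V_k .$$

By Šidák's inequality, $J(c)\le\mathbb{E}F(Z)$. Each $Z_j$ is a convex combination of $V_1,\dots,V_d$. By Lemma 3 we may apply Jensen's inequality to one variable at a time, which gives

$$G(Z)\le\sum_{\sigma:[d]\to[d]}\lambda_\sigma G(V_\sigma),\qquad\lambda_\sigma=\prod_j\big(c^{(j)}_{\sigma(j)}\big)^2,\qquad\sum_\sigma\lambda_\sigma=1 .$$

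Cauchy–Schwarz and Lemma 4 now yield

$$J(c)^2\le\mathbb{E}F(V)\cdot\mathbb{E}\frac{G(Z)}{F(V)}\le\mathbb{E}F(V)\sum_\sigma\lambda_\sigma\Psi(\sigma)\le\big(\mathbb{E}F(V)\big)^2 .$$

If the supports of two of the vectors $c^{(j)}$ meet, then $\lambda_\sigma>0$ for some non-injective $\sigma$, and the last inequality is strict. A maximizer thus consists of $d$ unit vectors in $\mathbb{R}^d$ with disjoint supports, which means that $\pm c=\mathcal{E}$. Lemma 2 completes the proof. □

Conjecture 1 of Vinnikov & Shalev-Shwartz (2014) concerns the same maximization with $s$ replaced by a uniform point of the $\ell_1$ sphere. The Laplace density depends only on $\|s\|_1$, so $s/\|s\|_1$ is such a point and is independent of $\|s\|_1$. The two objectives therefore differ by the constant factor $\mathbb{E}\|s\|_1$, and the conjecture follows: up to signs and order, the only maximizer is $(e_1,\dots,e_d)$.
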